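\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\ep}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bA}{\mathbf A}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\gen}{\mathscr L}

\title{\bf Minimax drift estimation under fixed and sequential sampling for a CIR type model with small $\alpha$-stable noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the minimax rates for the two drift parameters of a mean-reverting CIR type model with small spectrally positive $\alpha$-stable noise, $1<\alpha<2$, when the $n$ observation times may be chosen in $[0,T]$, $1\le T\le\infty$. The elasticity is a known number in $[1/2,1)$, the initial value is positive and away from equilibrium, and the dispersion satisfies $\ep\log n\to0$. Yang's rate $\ep^{-1}n^{1/\alpha-1/2}$ is optimal among all sequential designs exactly when $\ep^\alpha\min(T,n)$ is bounded. If $\ep\asymp n^{1/\alpha-1}$ and $T\ge n$, the best fixed design improves that rate by a power of $n$, and the best sequential design improves on every fixed design by a further power of $n$.
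\end{abstract}

\section{Introduction}

The Cox--Ingersoll--Ross (CIR) diffusion is a standard model for a positive quantity, such as a short rate, that is pulled towards a long-run level. A version with sudden upward moves is
\begin{equation}\label{sde}
dy(t)=(a_1-a_2y(t))\,dt+a_3\ep\,y(t-)^{1/q}\,dz(t),\qquad y(0)=x_0 .
\end{equation}
Here $z$ is the centred stable process with L\'evy measure $\nu(du)=u^{-1-\alpha}1_{\{u>0\}}du$ and $1<\alpha<2$. Throughout we assume $a_1,a_2,a_3,x_0>0$, $x_0\ne a_1/a_2$ and $1<q\le2$. This range contains the square-root model $q=2$ and the stable CIR model $q=\alpha$. Since $1/q+1/\alpha\ge1$, the equation has a pathwise unique nonnegative strong solution \cite{LMy}. The numbers $\alpha,q,\ep,x_0$ are known and $\ba=(a_1,a_2,a_3)$ is unknown.

Yang \cite{Y} estimated $\ba$ from the values $y(k/n)$, $1\le k\le n$, by maximizing a stable approximation of the likelihood. Suppose that $\ep\to0$, that $\ep^{-1}n^{1/\alpha-1}$ has a finite limit and that an identifiability condition holds. Then that estimator is asymptotically normal, with rate $\sqrt n$ for $a_3$ and rate
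\[
v=\ep^{-1}n^{1/\alpha-1/2}
\]
for $a_1$ and $a_2$. We ask how far the rate $v$ can be improved, for the same model and the same number of observations, by a better choice of the observation times.

The closest earlier work concerns regular grids. Small Brownian noise is treated in \cite{SU}, and least squares estimation for \eqref{sde} with small noise in \cite{MY}. For $q=\alpha$ and fixed $\ep$, Li and Ma \cite{LM} use a fixed step on a growing interval. Bayraktar and Cl\'ement \cite{BC} use high-frequency data on $[0,1]$, obtain the drift rate $n^{1/\alpha-1/2}$, and conjecture that it is optimal. Kawamo and Masuda \cite{KM} prove local asymptotic mixed normality for a skewed stable Ornstein--Uhlenbeck process on a fixed interval. Cl\'ement \cite{C} bounds the Hellinger distance between a stochastic equation and its Euler scheme, for symmetric noise and a scale coefficient bounded away from zero. The effect of random sampling on the estimation of diffusions is studied in \cite{AM}, and path-dependent times for the discretization of jump processes in \cite{RT}. We know of no lower bound over sampling designs for \eqref{sde}.

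We compare \emph{fixed} designs, chosen before the experiment, with \emph{sequential} designs, in which each time may depend on the values already observed. Our main result, Theorem \ref{main}, gives the minimax rates in both classes for every horizon $1\le T\le\infty$, provided $\ep\log n\to0$. For example, take $q=\alpha$ and $\ep\asymp n^{1/\alpha-1}$. The optimal rates for the drift parameters are then as follows.
\begin{center}
\begin{tabular}{lc}
\hline
observation times & optimal rate\\
\hline
fixed or sequential, in $[0,1]$ & $\sqrt n$\\
fixed, in $[0,\infty)$ & $\sqrt n\,\ep^{-(1-\alpha/2)}$\\
sequential, in $[0,\infty)$ & $\sqrt n\,\ep^{-(2-\alpha)}$\\
\hline
\end{tabular}
\end{center}
So the rate in \cite{Y} cannot be improved on $[0,1]$. A longer horizon gains a power of $n$, and sequential sampling squares that gain.

The reason can be described informally. The speed $a_2$ is visible mainly while the path is far from $a_1/a_2$. After the initial transient, this happens during the relaxations that follow large jumps (compare \cite{IP}), and these fill a fraction of order $\ep^\alpha$ of the time. Large innovations are similarly informative in heavy-tailed autoregressions \cite{DKL}. A fixed design meets the relaxations only by chance, whereas a sequential design can detect them and spend a fixed share of its observations there. This helps because $m$ equally spaced observations of one relaxation carry information proportional to $m^{2/\alpha-1}$, which is unbounded when $\alpha<2$.

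For the lower bounds we compare exact transition laws, since the errors of an Euler approximation would accumulate over a long horizon. The required Hellinger estimate, Lemma \ref{hell}, holds for every starting point and every time lag. Its proof combines coupling by change of measure \cite{ATW}, perturbation of jump sizes \cite{B} and coalescence at jumps \cite{LW}. The upper bounds use approximate martingale estimating functions in the spirit of \cite{BS}. Section 2 states the result and Section 3 proves it. Section 4 contains some path estimates and the proof of Lemma \ref{hell}.

\section{Main result}

We first fix the notation. Put
\[
\beta=\frac1q,\qquad \alpha'=\frac{\alpha}{\alpha-1},\qquad
\gamma=\frac2{\alpha'}\in(0,1),\qquad \vartheta=\frac{1-\beta}{\alpha-1},
\]
so that $v^2=\ep^{-2}n^{1-\gamma}$ and $\alpha\vartheta=\alpha'(1-\beta)$.

A \emph{sequential design} is a family of finite times $0=t_0\le t_1\le\dots\le t_n\le T$ of the following kind. Write $x_k=y(t_k)$ and $h_k=t_{k+1}-t_k$. Each $h_k$ is a measurable function of $x_0,\dots,x_k$ and of an auxiliary random variable, which is independent of $z$ and whose law does not depend on $\ba$. The design is \emph{fixed} if the $h_k$ depend on the auxiliary variable only. An estimator is a measurable function of $x_0,\dots,x_n$ and the auxiliary variable.

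\begin{condition}\label{c1}
We have $1<\alpha<2$, $1<q\le2$ and $x_0>0$. The parameter set $\bA\subset(0,\infty)^3$ is a product of three compact intervals of positive length, and $a_1\ne a_2x_0$ on $\bA$.
\end{condition}

\begin{condition}\label{c2}
The dispersion $\ep=\ep_n>0$ satisfies $\ep\log n\to0$, and $T=T_n\in[1,\infty]$.
\end{condition}

Fix $\delta\in(0,1/2)$. For $i=1,2$, let $R_i^{\rm s}$ be the infimum of the numbers $u$ for which some sequential design and some estimator satisfy
\[
\sup_{\ba\in\bA}\PP^{\ba}\{|\hat a_i-a_i|>u\}\le\delta .
\]
Define $R_i^{\rm f}$ in the same way with fixed designs. Set
\[
S=T\wedge n,\qquad K=1+\ep^\alpha S,\qquad
\Phi(K)=\begin{cases}
K,&\vartheta<1,\\
K\log(eK),&\vartheta=1,\\
K^\vartheta,&\vartheta>1,
\end{cases}
\]
and
\[
r_{\rm f}=v\,\big(1+\ep^{\alpha/2}S^{1/\alpha'}\big),\qquad
r_{\rm s}=v\,\Phi(K)^{1/\alpha'},\qquad
r_0=v\,S^{1/\alpha'} .
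\]

\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c2}, for $*\in\{{\rm f},{\rm s}\}$ and all large $n$,
\[
R_2^*\asymp\frac1{r_*},\qquad R_1^*\asymp\frac1{r_*}+\frac1{r_0}.
\]
The implied constants depend only on $\alpha,q,x_0,\bA$ and $\delta$. In each class, one design and one estimator attain both upper bounds and also estimate $a_3$ at rate $\sqrt n$.
\end{theorem}

The term $1/r_0$ can be dropped for fixed designs, and for sequential designs when $\vartheta\le1$. Substituting $\ep\asymp n^{1/\alpha-1}$ gives the following.

\begin{corollary}\label{cor}
Assume Condition \ref{c1}, $T\ge1$ and $\ep\asymp n^{1/\alpha-1}$, so that $v\asymp\sqrt n$. Put $\omega=(\alpha-1)(2-\alpha)/(2\alpha)$.

{\rm(i)} $R_2^{\rm s}\asymp n^{-1/2}$ if and only if $T=O(n^{\alpha-1})$, and $R_2^{\rm f}\asymp n^{-1/2}$ if and only if $T=O(n^{\alpha/2})$.

{\rm(ii)} If $n\le T\le\infty$, then $R_2^{\rm f}\asymp n^{-1/2-\omega}$ and
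\[
R_2^{\rm s}\asymp\begin{cases}
n^{-1/2-2\omega},&1/q>2-\alpha,\\
n^{-1/2-2\omega}(\log n)^{-1/\alpha'},&1/q=2-\alpha,\\
n^{-1/2-(2-\alpha)(1-1/q)/\alpha},&1/q<2-\alpha.
\end{cases}
\]
\end{corollary}

The stable CIR model always belongs to the first case. The square-root model with $\alpha<3/2$ belongs to the third, and its sequential rate is $n^{1/\alpha}$.

The theorem identifies rates and does not identify optimal constants. It does not cover observation times that depend on unobserved parts of the path, or queries made backwards in time.

\section{Proof of Theorem \ref{main}}

Positive constants $c,C$ depend only on $\alpha,q,x_0,\bA$. Further dependence is shown by a subscript, except that constants implied by $\asymp$ and $O_P$ may depend on $\delta$. We take $n$ large, so that $\ep$ is small. The symbols $O_P$ and $o(1)$ are uniform in the parameter and in the designs considered.

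Write $\bar h=h\wedge1$, so that $\sum_k\bar h_k\le S$ for every design. Put $\mu=a_1/a_2$, and let $\varphi^{\ba}_t(x)=\mu+e^{-a_2t}(x-\mu)$ be the noiseless flow. The transition law of \eqref{sde} is denoted by $P^{\ba}_h(x,\cdot)$, and the generator is
\[
\gen f(y)=(a_1-a_2y)f'(y)+(a_3\ep y^\beta)^\alpha\int[f(y+u)-f(y)-uf'(y)]\,\nu(du).
\]
Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2/2\le d_{TV}\le H$, that $H^2$ is at most the relative entropy, and that $H$ is jointly lower semicontinuous under weak convergence. The proof of the next lemma is deferred to the Appendix.

\begin{lemma}\label{hell}
Assume Condition \ref{c1} and let $\ep$ be small enough. Let $\ba,\bb\in\bA$ with $a_3=b_3$, and put $g(y)=[(b_1-a_1)-(b_2-a_2)y]\,y^{-\beta}$. Then for all $x>0$ and $h>0$,
\begin{equation}\label{hb}
H^2\big(P_h^{\ba}(x,\cdot),P_h^{\bb}(x,\cdot)\big)\le
\frac C{\ep^2}\int_0^h(h-t)^{\gamma-1}e^{-c(h-t)}\,\E^{\ba}_x[g(y(t))^2]\,dt .
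\end{equation}
\end{lemma}

The following lemma limits how often any design can find the process far from $\mu$.

\begin{lemma}\label{lyap}
Let $V(y)=V_{p,m}(y)=|y-\mu|^py^{-m}$, where $p\ge2$, $0<m<p$ and $p-m<\alpha$. For small $\ep$, the process started from $x>0$ stays positive, and
\begin{equation}\label{l1}
\E_xV(y(t))\le e^{-ct}V(x)+C\ep^\alpha\bar t .
\end{equation}
For every sequential design and every $\ell>0$,
\begin{gather}
\E\sum_k\bar h_kV(x_k)\le CK,\label{l2}\\
\E\sum_k\bar h_k1_{\{|x_k-\mu|\ge\ell\}}+\PP\Big\{\max_k|x_k-\mu|\ge\ell\Big\}\le CK\ell^{-\alpha}.\label{l3}
\end{gather}
Here the constants may also depend on $p$ and $m$.
\end{lemma}

\begin{proof}
The drift part of $\gen V$ equals $-[a_2(p-m)+ma_1/y]V$. Put $\bar V(y)=y^{-m}+y^{p-m}$. Then $c\bar V\le1+V\le C\bar V$, $y|V'|+y^2|V''|\le C\bar V$, and $\bar V(uy)\le u^{p-m}\bar V(y)$ for $u\ge1$. Splitting the jump integral at $u=y$ therefore bounds the jump part by
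\[
C\ep^\alpha y^{-\alpha(1-\beta)}(1+V)\le C\ep^\alpha[1+(1+1/y)V].
\]
In the last step we used $\alpha(1-\beta)<1$ and $V\ge c$ on $(0,\mu/2]$. Hence $\gen V\le-cV+C\ep^\alpha$. Since $V$ tends to infinity at $0$ and at $\infty$, stopping on exit from $(1/j,j)$ and letting $j\to\infty$ proves positivity.

Suppose that $W\ge0$ satisfies $\gen W\le-cW+\theta$ for a constant $\theta\ge0$. It\^o's formula and Fatou's lemma give $\E_xW(y(t))\le e^{-ct}W(x)+C\theta\bar t$. By the strong Markov property,
\[
W(x_k)+\sum_{j<k}(1-e^{-ch_j})W(x_j)+C\theta\Big(S-\sum_{j<k}\bar h_j\Big)
\]
is then a nonnegative supermartingale. So for every $u>0$,
\begin{equation}\label{l4}
\E\sum_k\bar h_kW(x_k)+u\,\PP\Big\{\max_kW(x_k)\ge u\Big\}\le C(W(x_0)+\theta S).
\end{equation}
The choice $W=V$ proves \eqref{l1} and \eqref{l2}.

Next let $f(u)=\sqrt{1+u^2}-1$ and $F(y)=f((y-\mu)/\ell)$. We have $uf'(u)\ge f(u)$, $|f'|\le1$ and $0\le f''\le1$. Thus
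\[
\gen F\le-a_2F+C\ep^\alpha\ell^{-\alpha}y^{\alpha\beta}.
\]
Moreover $y^{\alpha\beta}\le C(1+V_{2,2-\alpha\beta})$. For a large constant $C'$, the function $W=F+C'\ep^\alpha\ell^{-\alpha}V_{2,2-\alpha\beta}$ therefore satisfies $\gen W\le-cW+C\ep^\alpha\ell^{-\alpha}$. Since $f(u)\le|u|^\alpha$, we also have $W(x_0)\le C\ell^{-\alpha}$. Now \eqref{l4} with $u=f(1)$ gives \eqref{l3}.
\end{proof}

We now prepare the estimator. Define
\begin{gather*}
\zeta=\tfrac12\min\{x_0,\min_{\bA}\mu\},\qquad M=2\max\{1,x_0,\max_{\bA}\mu\},\\
B=\max_{\bA}a_2,\qquad \lambda=5e^{2B},\qquad L_0=8e^BM .
\end{gather*}
Let $\bar y$ solve \eqref{sde} with $y^\beta$ replaced by the Lipschitz function $\sigma(y)=\max\{y,\zeta/2\}^\beta$. Put
\[
s(x,h)=\ep x^\beta h^{1/\alpha},\qquad
\Psi(\bb,x,h)=\E_x^{\bb}\arctan\frac{\bar y(h)-\varphi_h^{\bb}(x)}{s(x,h)},\qquad
Z_k(\bb)=\frac{x_{k+1}-\varphi^{\bb}_{h_k}(x_k)}{s(x_k,h_k)} .
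\]
The properties of $\bar y$ and $\Psi$ that we need are collected in Lemma \ref{path} of the Appendix.

Let $c_0>0$ be a small constant, fixed in the next lemma. A \emph{group} of size $N\le n$ and strength $\Lambda$, both nonrandom, is a set $\mathcal G$ of at most $N$ indices with two properties. First, the event $\{k\in\mathcal G\}$ is determined by $x_0,\dots,x_k$. Second, every $k\in\mathcal G$ satisfies
\begin{equation}\label{grp}
x_k\ge\zeta,\quad 0<h_k\le1,\quad h_kx_k^{1-\beta}\le c_0,\quad
\Lambda\le\ep^{-1}h_k^{1/\alpha'}x_k^{1-\beta}\le\frac{\lambda L_0}{\zeta}\Lambda .
\end{equation}
The group is \emph{full} if it has exactly $N$ elements. Its \emph{range} $J$ is the smallest interval containing $\varphi_t^{\ba}(x_k)$ for all $k\in\mathcal G$ and $t\le h_k$, where $\ba$ is the true parameter. Its estimating function is
\[
G(\bb)=\frac1N\sum_{k\in\mathcal G}\big[\arctan Z_k(\bb)-\Psi(\bb,x_k,h_k)\big],
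\]
which is continuous in $\bb$ by Lemma \ref{path}(b).

\begin{lemma}\label{est}
Under Conditions \ref{c1}--\ref{c2}, the following holds if $c_0$ is small enough. Consider two groups, indexed by $i=1,2$, with sizes $N_i\to\infty$. Let $\hat a_3=a_3+O_P(n^{-1/2})$ take values in the third factor of $\bA$. Let $(\hat a_1,\hat a_2)$ be a measurable minimizer of $\sum_i\sqrt{N_i}\,|G_i(b_1,b_2,\hat a_3)|$ over the first two factors, and put $\Delta_j=\hat a_j-a_j$. On the event that both groups are full,
\begin{equation}\label{eb}
\min_{x\in J_i}\Big|\frac{\Delta_1}x-\Delta_2\Big|\le
O_P\Big(\frac1{\Lambda_i\sqrt{N_i}}\Big)+C\ep\Big(\frac{|\Delta_1|}{\min J_i}+|\Delta_2|\Big),\qquad i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
The summands of $G_i(\ba)$ are bounded. By Lemma \ref{path}(a), their conditional means are $O(e^{-c/\ep})=o(1/n)$. Hence $G_i(\ba)=O_P(N_i^{-1/2})$. By Lemma \ref{path}(b) the same bound holds at $(a_1,a_2,\hat a_3)$, and by minimality it holds at $\hat\ba$.

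Fix one group and drop its index. By Lemma \ref{path}(a), each member satisfies $|Z_k(\ba)|\le C$ with conditional probability at least $3/4$. By Chebyshev's inequality for martingales, a full group has at least $N/2$ such members, outside an event of probability $O(1/N)$.

Let $d$ be the left side of \eqref{eb}, and suppose $d>0$. We have
\[
\varphi^{\hat\ba}_h(x)-\varphi^{\ba}_h(x)=\int_0^he^{-\hat a_2(h-t)}\varphi_t^{\ba}(x)\Big(\frac{\Delta_1}{\varphi^{\ba}_t(x)}-\Delta_2\Big)dt .
\]
So the differences $Z_k(\ba)-Z_k(\hat\ba)$, $k\in\mathcal G$, have a common sign and modulus at least $c\Lambda d$. The function $\arctan$ is increasing, with derivative bounded below on compact sets. Together with Lemma \ref{path}(b), this gives
\[
c\min\{1,\Lambda d\}\le O_P(N^{-1/2})+C\max_{k\in\mathcal G}h_kx_k^{1-\beta}\Big(\frac{|\Delta_1|}{x_k}+|\Delta_2|\Big).
\]
The last term is at most $Cc_0$. For small $c_0$, the minimum on the left must therefore equal $\Lambda d$, outside an event of probability $o(1)$. Finally $h_kx_k^{1-\beta}\le C\ep\Lambda$ by \eqref{grp}, and division by $\Lambda$ gives \eqref{eb}.
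\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1--2 prove the lower bounds and Steps 3--6 the upper bounds.

\medskip\noindent{\bf Step 1.} We reduce the lower bounds to a sum of Hellinger distances, using Le Cam's two-point method. Fix a design and two parameters $\ba,\bb$. Put
\[
H_k=H\big(P^{\ba}_{h_k}(x_k,\cdot),P^{\bb}_{h_k}(x_k,\cdot)\big),
\]
which is known before $x_{k+1}$ is observed. Suppose that $\PP^{\ba}\{\sum_kH_k^2>\eta\}\le\eta$ for some $\eta\in(0,1)$.

Let $\QQ$ be the law of the data when step $k$ uses the $\bb$-kernel if $\sum_{j\le k}H_j^2\le\eta$, and the $\ba$-kernel otherwise. Along every path, the product of the one-step Hellinger affinities of $\PP^{\ba}$ and $\QQ$ is at least $1-\eta/2$. Integrating against the normalized geometric means of the kernels gives $H^2(\PP^{\ba},\QQ)\le\eta$. Also
\[
d_{TV}(\QQ,\PP^{\bb})\le\QQ\Big\{\sum_kH_k^2>\eta\Big\}\le\eta+\sqrt\eta .
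\]
So the laws of the data under $\ba$ and $\bb$ are within $3\sqrt\eta$ in total variation. Fix $\eta$ with $3\sqrt\eta<1-2\delta$. Then no estimator of $a_i$ can have error less than $|a_i-b_i|/2$ with probability at least $1-\delta$ at both parameters.

\medskip\noindent{\bf Step 2.} Let $\ba$ be the centre of $\bA$ and $\bb=\ba+\Delta(\mu,1,0)$ with $\Delta>0$ small. Put $w(y)=(y-\mu)y^{-\beta}$. Then $g=-\Delta w$ in Lemma \ref{hell}, and $w^2=V_{2,2\beta}$. By \eqref{hb} and \eqref{l1},
\begin{equation}\label{hk}
H_k^2\le C\Delta^2\ep^{-2}\,\bar h_k^\gamma\,\big[w(x_k)^2+\ep^\alpha\bar h_k\big].
\end{equation}

For a fixed design, condition on the times. Then $\E w(x_k)^2\le C(e^{-ct_k}+\ep^\alpha)$. By H\"older's inequality,
\[
\sum_k\bar h_k^\gamma\le n^{1-\gamma}S^\gamma,\qquad
\sum_k\bar h_k^\gamma e^{-ct_k}\le n^{1-\gamma}\Big(\sum_k\bar h_ke^{-ct_k/\gamma}\Big)^\gamma\le Cn^{1-\gamma}.
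\]
Hence $\E\sum_kH_k^2\le C\Delta^2r_{\rm f}^2$.

For a sequential design, \eqref{hk}, H\"older's inequality and $\ep^\alpha S\le n^{1-\gamma}K^\gamma$ give
\[
\sum_kH_k^2\le C\Delta^2v^2\Big[\Big(\sum_k\bar h_k|w(x_k)|^{\alpha'}\Big)^\gamma+K^\gamma\Big].
\]
Let $U=V_{\alpha',m}$ with $m=\max\{\beta\alpha',\alpha'-1\}$. On $(0,M]$ we have $|w|^{\alpha'}\le CU$. On $(M,\infty)$ we have $|w(y)|^{\alpha'}\le y^{\alpha\vartheta}$ and $y-\mu\ge y/2$. So \eqref{l2} and \eqref{l3} give, for $L\ge M$,
\[
\E\sum_k\bar h_k|w(x_k)|^{\alpha'}1_{\{x_k\le L\}}\le CK\sum_{j\ge0:\,2^j\le L}2^{j\alpha(\vartheta-1)} .
\]
By \eqref{l3} again, $\max_kx_k=O_P(K^{1/\alpha})$. Taking $L$ to be a large multiple of $K^{1/\alpha}$, we obtain $\sum_k\bar h_k|w(x_k)|^{\alpha'}=O_P(\Phi(K))$. Therefore $\sum_kH_k^2=O_P(\Delta^2r_{\rm s}^2)$.

Step 1 with $\Delta=c_\delta/r_*$ now shows that $R_1^*$ and $R_2^*$ are at least a constant multiple of $1/r_*$.

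Finally take $\bb=\ba+(\Delta,0,0)$. Then $g^2\le C\Delta^2(1+U^\gamma)$, and \eqref{l1} applies to $U^\gamma=V_{2,\gamma m}$. Using \eqref{l2} and $K\le2S$,
\[
\sum_kH_k^2\le C\Delta^2v^2\Big(S+\sum_k\bar h_kU(x_k)\Big)^\gamma=O_P(\Delta^2r_0^2).
\]
Thus $R_1^*\ge c_\delta/r_0$, and the lower bounds are proved.

\medskip\noindent{\bf Step 3.} We estimate $a_3$. Let $N=\lfloor n/3\rfloor$. All our designs begin with $N$ steps of a very small length $h_*\le n^{-2}$. By Lemma \ref{path}(a) and \eqref{si}, each increment of $\bar y$ over these steps, divided by $s(x_0,h_*)$, is within
\[
C\ep^{-1}h_*^{1/\alpha'}+C(Nh_*)^{1/\alpha}
\]
in $L^1$ of $a_3h_*^{-1/\alpha}[z(t_{k+1})-z(t_k)]$. Choose $h_*$ so that this bound is at most $1/n$. The comparison variables are independent copies of $a_3z(1)$, so
\[
\frac1N\sum_{k<N}\min\Big\{1,\frac{|x_{k+1}-x_k|}{s(x_0,h_*)}\Big\}=\E\min\{1,a_3|z(1)|\}+O_P(n^{-1/2}).
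\]
The expectation on the right has derivative at least $c$ in $a_3$. Matching it as closely as possible within the parameter interval gives $\hat a_3=a_3+O_P(n^{-1/2})$.

\medskip\noindent{\bf Step 4.} We attain the rate $v$ by a fixed design in $[0,1]$. After Step 3, take $N$ steps of length $1/n$. For a small constant $c'$, form one group from the first $\lfloor c'N\rfloor$ of these steps and another from the last $\lfloor c'N\rfloor$, retaining only steps with $x_k\in[\zeta,M]$. Both groups have $\Lambda_i\sqrt{N_i}\asymp v$.

On $[0,1]$ the flow from $x_0$ is monotone, stays in $[2\zeta,M/2]$, and has speed between $c$ and $C$ by Condition \ref{c1}. By Lemma \ref{path}(a), with probability $1-o(1)$ both groups are full and their ranges are subsets of $[\zeta,M]$ at distance at least $c$. The left sides of \eqref{eb} then sum to at least $c(|\Delta_1|+|\Delta_2|)$. Hence $|\Delta_1|+|\Delta_2|=O_P(1/v)$.

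Let $K_0\ge2$ be a constant depending on $\delta$, to be chosen in Step 5. We have proved the upper bounds for fixed designs when $\ep^\alpha S^\gamma\le1$, and for sequential designs when $K\le K_0$. If $\ep^\alpha S^\gamma>1$, then $K\ge S^{1-\gamma}\to\infty$. In all remaining cases we may therefore assume
\begin{equation}\label{rem}
K_0\le K\le2\ep^\alpha S ,
\end{equation}
and in particular $S\to\infty$.

\medskip\noindent{\bf Step 5.} We show that the path makes enough excursions. Define the \emph{slow step length}
\[
h^\circ=c_1S/n,\qquad c_1=\min\{1/4,\ c_0/(\lambda L_0)\},
\]
and put $\ell^*=L_0(K/K_0)^{1/\alpha}$. Choose the set of levels
\[
\mathcal L=\begin{cases}
\{L_0\}&\text{for the fixed design},\\
\{L_0(2\lambda)^i:i=0,1,\dots\}\cap[L_0,\ell^*]&\text{for the sequential design, if }\vartheta\le1,\\
\{\ell^*\}&\text{for the sequential design, if }\vartheta>1.
\end{cases}
\]
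Let $\ell_-$ and $\ell_+$ be its smallest and largest elements. Put
\[
I=[\ell_-,\lambda\ell_+],\qquad \Sigma=K\sum_{\ell\in\mathcal L}\ell^{\alpha(\vartheta-1)} .
\]
Then $\Sigma\asymp K$ in the fixed case and $\Sigma\asymp\Phi(K)$ in the sequential case.

Consider the integers $j\ge1$ with $2j+2\le Nh^\circ$. There are at least $cS$ of them. Set $X_j=\ell^{\alpha\vartheta}$ if $y$ stays in $[\ell,\lambda\ell]$ throughout $[2j+1,2j+2]$ for some $\ell\in\mathcal L$, and $X_j=0$ otherwise. The intervals $[\ell,\lambda\ell]$ are disjoint, so $X_j$ is well defined.

By \eqref{l1}, $\PP\{y(2j)\notin[\zeta,M]\}\le C(e^{-cj}+\ep^\alpha)$. So with probability $1-o(1)$ at least half of the values $y(2j)$ lie in $[\zeta,M]$. Let $(\mathscr F_t)$ be the filtration of $z$. On that event, Lemma \ref{path}(c) and \eqref{rem} give
\[
\sum_j\E[X_j\,|\,\mathscr F_{2j}]\ge c_2\Sigma,
\]
with $c_2$ independent of $K_0$. The variables $X_j'=X_j/\ell_+^{\alpha\vartheta}$ lie in $[0,1]$, where $e^{-u}\le1-u/2$. Hence
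\[
\E\exp\sum_j\big(\tfrac12\E[X_j'\,|\,\mathscr F_{2j}]-X_j'\big)\le1 .
\]
Since $\Sigma/\ell_+^{\alpha\vartheta}\ge K\ell_+^{-\alpha}\ge cK_0$, Markov's inequality shows that
\begin{equation}\label{exc}
\sum_jX_j\ge c_2\Sigma/4
\end{equation}
with probability at least $1-e^{-cK_0}-o(1)$. Fix $K_0$ so that $e^{-cK_0}\le\delta/4$.

\medskip\noindent{\bf Step 6.} We construct the two designs. In each, $\mathcal G_2$ will consist of steps that start in $I$, and $\mathcal G_1$ of steps that start in $[\zeta,M]$.

The \emph{fixed design} takes $N$ slow steps after Step 3. On the event \eqref{exc}, at least $cK$ of the $X_j$ are positive, and each of them accounts for at least $1/(2h^\circ)$ steps starting in $I$. For a small constant $c_3$, let $\mathcal G_2$ consist of the first $N_2=\lfloor c_3\ep^\alpha n\rfloor$ slow steps that start in $I$. This group is full on \eqref{exc}. Moreover $N_2\to\infty$, because $K\to\infty$ in this case, and
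\[
\Lambda_2\sqrt{N_2}\asymp\ep^{-1}(S/n)^{1/\alpha'}(\ep^\alpha n)^{1/2}\asymp r_{\rm f}.
\]

The \emph{sequential design} continues after Step 3 as follows. If $x_k\in I$ and fewer than $N$ fast steps have been taken, it takes the \emph{fast step}
\[
h_k=h^\bullet x_k^{-\alpha\vartheta},\qquad h^\bullet=c_2\Sigma/(8n).
\]
Otherwise it takes a slow step. It stops after the $N$th slow step.

We check that fast steps satisfy
\begin{equation}\label{fast}
h_k\le h_kx_k^{1-\beta}=o(S/n).
\end{equation}
If $\vartheta\le1$, the middle term is at most $h^\bullet\le C_\delta\ep^\alpha S\log(en)/n$. If $\vartheta>1$, then $h_k\le C_\delta/n$ and $x_k^{1-\beta}\le CK\le C\ep^\alpha S$. This proves \eqref{fast}. In particular all steps have length at most $h^\circ\le1/4$. The design uses at most $3N\le n$ observations and ends by time $1/n+S/6\le T$.

Let $\mathcal G_2$ be the set of fast steps. It is a group of size $N_2=N$ and strength $\Lambda_2=\ep^{-1}(h^\bullet)^{1/\alpha'}$, so $\Lambda_2\sqrt{N_2}\asymp r_{\rm s}$. Suppose that it is not full. Every interval $[2j+1,2j+2]$ with $X_j>0$ contains an observation time in its first half. All steps starting in that interval are fast, with length at most $h^\bullet/X_j$. So there are at least $\sum_jX_j/(2h^\bullet)$ fast steps. On \eqref{exc} this number is at least $n$, a contradiction. Thus $\mathcal G_2$ is full on \eqref{exc}.

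In both designs, let $\mathcal G_1$ consist of the first $N_1=\lfloor N/2\rfloor$ slow steps that start in $[\zeta,M]$. By \eqref{l3} with $\ell=\zeta$, the expected number of slow steps starting elsewhere is at most $CK/h^\circ\le C\ep^\alpha n$. So $\mathcal G_1$ is full with probability $1-o(1)$, and $\Lambda_1\sqrt{N_1}\asymp r_0$.

We have $J_1\subset[\zeta,M]$ and $J_2\subset[e^{-B}\ell_-,\infty)$. When both groups are full, Lemma \ref{est} gives
\[
|\Delta_1|\le2M|\Delta_2|+O_P(1/r_0),\qquad
|\Delta_2|\le\frac{2e^B}{\ell_-}|\Delta_1|+O_P(1/r_*).
\]
Since $\ell_-\ge8e^BM$, it follows that $|\Delta_2|=O_P\big(1/r_*+1/(\ell_-r_0)\big)$.

It remains to note that $r_*\le C_\delta\ell_-r_0$. This is clear for $r_{\rm f}$. For $r_{\rm s}$ it follows from $\Phi(K)\le S$ when $\vartheta\le1$, and from $\Phi(K)^{1/\alpha'}=K^{(1-\beta)/\alpha}\le C_\delta\ell_-$ when $\vartheta>1$. Hence $|\Delta_2|=O_P(1/r_*)$ and $|\Delta_1|=O_P(1/r_*+1/r_0)$ on an event of probability at least $1-\delta/4-o(1)$. This proves the upper bounds.
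\end{proof}

\section{Appendix}

We use the following inequality for predictable integrands $\xi$ (see \cite{RW} for symmetric noise):
\begin{equation}\label{si}
\E\sup_{t\le h}\Big|\int_0^t\xi\,dz\Big|\le C\,\E\Big(\int_0^h|\xi_t|^\alpha dt\Big)^{1/\alpha}\le Ch^{1/\alpha}\,\E\sup_{t\le h}|\xi_t| .
\end{equation}
To check it here, fix $u>0$, stop when $\int_0^t|\xi|^\alpha$ reaches $u^\alpha$, and split the jumps according to whether $|\xi_t|\Delta z(t)\le u$. Apply Doob's inequality in $L^2$ to the small jumps and in $L^1$ to the large ones. The supremum then exceeds $u$ with probability at most $C\,\E\min\{1,u^{-\alpha}\int_0^h|\xi|^\alpha\}$. Integration over $u$ gives \eqref{si}.

\begin{lemma}\label{path}
Assume Condition \ref{c1} and let $\ep$ be small enough. Let $\ba,\bb\in\bA$, $x\ge\zeta$ and $0<h\le2$.

{\rm(a)} With the same driving noise, $y=\bar y$ on $[0,2]$ outside an event of $\PP_x^{\ba}$-probability at most $Ce^{-c/\ep}$. Moreover
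\[
\E_x^{\ba}\sup_{t\le h}|\bar y(t)-\varphi_t^{\ba}(x)|\le Cs(x,h).
\]

{\rm(b)} With $\Delta_j=b_j-a_j$,
\[
|\Psi(\bb,x,h)-\Psi(\ba,x,h)|\le C|\Delta_3|+Chx^{1-\beta}\big(|\Delta_1|/x+|\Delta_2|\big).
\]

{\rm(c)} If $x\le M$ and $\ell\ge L_0$, then
\[
\PP_x^{\ba}\{\ell\le y(t)\le\lambda\ell\ \text{for all }t\in[1,2]\}\ge c\ep^\alpha\ell^{-\alpha}.
\]
\end{lemma}

\begin{proof}
(a) For $F(y)=e^{-(y-\zeta)/\ep}$ we have
\[
\gen F\le F\,\big[-(a_1-a_2y)/\ep+Cy^{\alpha\beta}\big].
\]
This is nonpositive for $y\le\zeta$ and at most $C/\ep$ for $y>\zeta$. So $y$ reaches $\zeta/2$ by time $2$ with probability at most $(1+C/\ep)e^{-\zeta/(2\ep)}$. Until then $y=\bar y$.

Next,
\begin{equation}\label{voc}
\bar y(t)-\varphi_t^{\ba}(x)=a_3\ep e^{-a_2t}\int_0^te^{a_2u}\sigma(\bar y(u-))\,dz(u).
\end{equation}
Let $e_h$ be the expectation in (a). Since $\sigma$ is Lipschitz and $\varphi_t^{\ba}(x)\le Cx$, inequality \eqref{si} gives $e_h\le C\ep h^{1/\alpha}(x^\beta+e_h)$. After localization the last term can be absorbed, which proves (a). It follows also that $\E\sup_{t\le h}\sigma(\bar y)\le Cx^\beta$ and $\E\sup_{t\le h}|\bar y|\le Cx$.

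(b) Drive $\bar y^{\ba}$ and $\bar y^{\bb}$ by the same noise. Gronwall's inequality, \eqref{si} and the same absorption give
\[
d_h:=\E\sup_{t\le h}|\bar y^{\bb}(t)-\bar y^{\ba}(t)|\le Ch(|\Delta_1|+x|\Delta_2|)+C|\Delta_3|s(x,h).
\]
Subtract the two versions of \eqref{voc} at time $h$ and divide by $s(x,h)$. By \eqref{si}, the result has $L^1$ norm at most $C(|\Delta_3|+h|\Delta_2|+x^{-\beta}d_h)$. Since $\arctan$ is Lipschitz, (b) follows.

(c) Let $\tau$ be the exit time from $(\zeta/2,2M)$ and put $\ell'=2e^{2B}\ell$. By (a), $\PP_x\{\tau>1\}\ge1/2$. Before $\tau$, the intensity of jumps into $[\ell',2\ell']$ is at least $c\ep^\alpha\ell^{-\alpha}$. The compensation formula gives
\[
\PP_x\{\tau\le1,\ y(\tau)\in[\ell',2\ell']\}\ge c\ep^\alpha\ell^{-\alpha}.
\]
From any point of $[\ell',2\ell']$, the flow stays in $[2\ell,4e^{2B}\ell]$ for two units of time. By (a), the process stays within $\ell$ of that flow with probability at least $1/2$. The strong Markov property completes the proof.
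\end{proof}

\begin{proof}[Proof of Lemma \ref{hell}]
Let $y$ solve \eqref{sde} with parameter $\ba$ and initial value $x$. We construct a process $\tilde y$ with parameter $\bb$ whose larger jumps are adjusted to land on the path of $y$. We then bound the entropy cost of the adjustment. There are four steps.

\medskip\noindent{\bf Step 1.} We define the coupling. Put $\kappa=a_3\ep$. Let $c_4>0$ be the constant found in Step 2, and define
\[
\rho(t)=\big(e^{\alpha c_4(h-t)/4}-1\big)^{1/\alpha},\qquad 0\le t<h .
\]
Then $\rho(t)\to0$ as $t\uparrow h$, and
\begin{equation}\label{rho}
-\frac{2\rho'}{\rho}=\frac{c_4}2(1+\rho^{-\alpha}),\qquad
\frac{\rho^{-2}}{1+\rho^{-\alpha}}\le C(h-t)^{\gamma-1}e^{-c(h-t)} .
\end{equation}
We measure the distance between the two processes by
\[
D=\int_y^{\tilde y}\xi^{-\beta}d\xi,\qquad \Gamma=\frac{D^2}{\kappa^2\rho^2}.
\]
For a small constant $c_5\in(0,1)$, let $\tau=\inf\{t<h:\Gamma(t)>c_5\}$. Call a time $t$ \emph{active} if $t\le\tau$ and $\kappa\rho(t)\le y(t-)^{1-\beta}$. In the rest of this step the processes are evaluated at $t-$.

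Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. At an active time put
\[
\theta^*(u)=\frac{y-\tilde y}{\kappa\tilde y^\beta}+\Big(\frac y{\tilde y}\Big)^\beta u,\qquad
\theta_t(u)=u+\chi(u/\rho)\,(\theta^*(u)-u).
\]
At other times put $\theta_t(u)=u$. Let $\tilde z$ be obtained from $z$ by replacing each jump $u$ at time $t$ by $\theta_t(u)$. Let $\tilde y$ solve \eqref{sde} from $x$, with parameter $\bb$ and noise $\tilde z$.

At an active time, $|(\tilde y/y)^{1-\beta}-1|\le|D|/y^{1-\beta}\le\sqrt\Gamma\le\sqrt{c_5}$. Therefore $|(y/\tilde y)^\beta-1|\le C\sqrt\Gamma$ and $|y-\tilde y|/(\kappa\tilde y^\beta)\le C\rho\sqrt\Gamma$. It follows that
\begin{equation}\label{th}
|\theta_t(u)/u-1|+|\theta_t'(u)-1|\le C\sqrt\Gamma\,1_{\{u>\rho\}} .
\end{equation}
For small $c_5$, the map $\theta_t$ is thus an increasing bijection of $(\rho,\infty)$ and the identity on $(0,\rho]$. On any interval $[0,h']$ with $h'<h$ only finitely many jumps are changed. So the construction can be carried out from one such jump to the next, and both processes stay positive by Lemma \ref{lyap}.

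By the definition of $\theta^*$, an adjusted jump puts $\tilde y$ between its unadjusted destination and the destination of $y$. If the time is active and $u\ge2\rho$, the two processes land at the same point.

\medskip\noindent{\bf Step 2.} We show that up to time $\tau$ the drift of $D^2$, including the compensator of its jumps, is at most
\begin{equation}\label{dd}
-c_4(1+\rho^{-\alpha})D^2+2|D|\,|g(y)| .
\end{equation}
Apply It\^o's formula to $y^{1-\beta}/(1-\beta)$ and to $\tilde y^{1-\beta}/(1-\beta)$. The terms $\kappa\,dz$ cancel in the difference. So $D$ is the sum of an absolutely continuous part and of its jumps, which are absolutely summable on $[0,h']$.

Write $\langle\cdot\rangle$ for the average over $\xi$ between $y$ and $\tilde y$ with respect to $\xi^{-\beta}d\xi$. The absolutely continuous part has derivative
\[
(b_1-b_2\tilde y)\tilde y^{-\beta}-(a_1-a_2y)y^{-\beta}
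=-D\,\big\langle(1-\beta)b_2+\beta b_1/\xi\big\rangle+g(y).
\]
An unadjusted jump $u$ multiplies $D$ by $\langle j(\kappa\xi^{\beta-1}u)\rangle$, where
\[
j(u)=\frac{1+\beta u}{(1+u)^\beta}\ge1,\qquad j(u)^2-1\le C\min\{u^2,u^{2-2\beta}\}.
\]
Since $2-2\beta<\alpha$ and $\alpha(1-\beta)<1$, Jensen's inequality gives
\[
\int\big[\langle j(\kappa\xi^{\beta-1}u)\rangle^2-1\big]\nu(du)\le
C\kappa^\alpha\langle\xi^{-\alpha(1-\beta)}\rangle\le C\kappa^\alpha\langle1+1/\xi\rangle .
\]
Adjustment can only decrease the value of $D^2$ after a jump, and at active times it makes that value zero for $u\ge2\rho$. For small $\ep$, the drift of $D^2$ is therefore at most
\[
-c\langle1+1/\xi\rangle D^2-1_{\{\rm active\}}\,\alpha^{-1}(2\rho)^{-\alpha}D^2+2|D|\,|g(y)| .
\]
This gives \eqref{dd} at active times. At an inactive time $t\le\tau$, every $\xi$ between $y$ and $\tilde y$ satisfies $\xi^{1-\beta}\le2\kappa\rho$. Then
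\[
\rho^{-\alpha}\le(2\kappa)^\alpha\langle\xi^{-\alpha(1-\beta)}\rangle\le\langle1+1/\xi\rangle ,
\]
and \eqref{dd} follows again. The constant $c_4$ obtained in this way does not depend on the function $\rho$ or on $c_5$, so the definitions in Step 1 are not circular.

\medskip\noindent{\bf Step 3.} We bound $\Gamma$. By \eqref{rho}, \eqref{dd} and Young's inequality, the drift of $\Gamma$ up to $\tau$ is at most
\[
-\frac{c_4}2(1+\rho^{-\alpha})\Gamma+\frac{2\sqrt\Gamma\,|g(y)|}{\kappa\rho}
\le-\frac{c_4}4(1+\rho^{-\alpha})\Gamma+\frac{Cg(y)^2}{\kappa^2}\,\frac{\rho^{-2}}{1+\rho^{-\alpha}} .
\]
Let $\mathcal I$ denote the right side of \eqref{hb}, with $c$ as in \eqref{rho}. We have $\Gamma(0)=0$, $\Gamma\ge0$, and $\Gamma(\tau)\ge c_5$ when $\tau<h$. Localization and Fatou's lemma give, for every $h'<h$,
\begin{equation}\label{cost}
\PP\{\tau\le h'\}+\E\int_0^{\tau\wedge h'}\rho(t)^{-\alpha}\Gamma(t)\,dt\le C\mathcal I .
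\end{equation}

\medskip\noindent{\bf Step 4.} We change the measure. The jump measure of $\tilde z$ has compensator $Y_t(u)\,\nu(du)\,dt$, where
\[
Y_t(\theta_t(u))=\frac{(\theta_t(u)/u)^{1+\alpha}}{\theta_t'(u)} .
\]
By \eqref{th}, for small $c_5$,
\[
|Y_t(u)-1|\le C\sqrt{\Gamma(t-)}\,1_{\{u>\rho(t),\ t\le\tau\}}\le\tfrac12 .
\]
Also $\int(Y_t-1)\,d\nu=0$, because $\theta_t$ maps $(\rho,\infty)$ onto itself. Define
\[
\frac{d\QQ}{d\PP}=\prod_{t\le h'}Y_t(\Delta\tilde z(t))^{-1},
\]
where the product runs over the jumps larger than $\rho(h')$. Each factor is at most $2$ and the number of factors is Poisson, so the density process is a true martingale.

By Girsanov's theorem for random measures \cite[Section III.3]{JS}, the jump measure of $\tilde z$ has compensator $\nu(du)\,dt$ under $\QQ$. The process $\tilde z$ is built from its jumps by the same formula as $z$, because the jumps below $\rho(h')$ and the compensating drift are unchanged. Thus $\tilde z$ has under $\QQ$ the law that $z$ has under $\PP$. By uniqueness for \eqref{sde}, $\tilde y(h')$ has $\QQ$-law $P^{\bb}_{h'}(x,\cdot)$.

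The relative entropy of $\PP$ with respect to $\QQ$ equals
\[
\E\int_0^{h'}\!\!\int(Y_t\log Y_t-Y_t+1)\,d\nu\,dt
\le C\,\E\int_0^{\tau\wedge h'}\rho^{-\alpha}\Gamma\,dt\le C\mathcal I ,
\]
by \eqref{cost}. So the $\PP$-law of $\tilde y(h')$ is within squared Hellinger distance $C\mathcal I$ of $P^{\bb}_{h'}(x,\cdot)$.

Let $y^\sharp(h')$ equal $\tilde y(h')$ on $\{\tau>h'\}$ and $y(h')$ otherwise. By \eqref{cost}, the same Hellinger bound holds for the $\PP$-law of $y^\sharp(h')$, with a larger constant. On $\{\tau>h'\}$ we have $|D(h')|\le\kappa\rho(h')$, which tends to zero as $h'\uparrow h$. Hence $y^\sharp(h')\to y(h)$ almost surely. Also $P^{\bb}_{h'}(x,\cdot)\to P^{\bb}_h(x,\cdot)$ weakly. Lower semicontinuity of $H$ now gives \eqref{hb}.
\end{proof}

\end{document}
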